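# Hidden states of a sparsely observed kinetic Ising model: a sharp threshold and a quantized delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few spins of a strongly coupled kinetic Ising model must be recorded to infer the others, and how recent the inferred state can be. The dynamics is parallel, and the couplings are known, independent Gaussians of strength $k$. We take the thermodynamic limit first and then $k\to\infty$, for records longer than a suitable multiple of $k$. For an observed fraction $a/k$ we prove a threshold at $a_c=\pi^2/(6\sqrt{2\pi}\log 2)\approx0.947$. Below it, the time-averaged Bayes error tends to $1/2$. Above it, the error vanishes except during an initial transient and the last $\log_2\log k+O(1)$ steps. After the transient, and away from explicit transition points, the posterior magnetizations are those of an observer who sees *every* spin with an integer delay. The error for the current state is therefore a staircase in $a$, and for $a>a_c$ it has no limit as $k\to\infty$. For an observed fraction $k^{-\alpha}$, with $0<\alpha<1$ and $1-\alpha$ not a power of $1/2$, its decay exponent is $1-\alpha$ rounded up to a power of $1/2$.

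## 1. Introduction

The reconstruction of unobserved spins in kinetic Ising models is a prototype for inference from partial neural recordings. Approximate algorithms have been developed in [2–5]. The optimal error for asymmetric random couplings was computed with the replica method by Bachschmid-Romano and Opper [1], and linear Langevin networks were treated in [6]. According to [1], the error is $1/2$ when the observed fraction $\lambda$ is zero, and it vanishes as the coupling strength $k$ diverges. The corner of small $\lambda$ and large $k$ must therefore be singular. It was also seen in [1] that the overlap drops near the end of the record.

In this paper we solve that corner, with the limits and record lengths stated in the abstract, and find that the drop has a rigid structure. Each update injects an entropy $h_1\asymp1/k$ per spin. The dynamics then amplifies this noise, so that $j$ steps later each spin is uncertain by a larger entropy $h_j$. We show that, away from the transition points, the noise of one update stays essentially invisible while $\lambda h_j<h_1$ and is essentially resolved once $\lambda h_j>h_1$. A small sample of the network thus acts like a complete but delayed record.

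Several related ideas are known. The comparison of an entropy rate with an observation rate underlies data-rate theorems in control [7], where the encoder can be designed. All-or-nothing transitions and piecewise constant errors occur in static sparse inference [8–10]. Successive transitions occur for hierarchical random codes [11], whose tree structure is imposed by construction. Here a hierarchy arises from the square-root growth of perturbations in binary networks [12, 13]. The rigorous free energy of multi-layer models [14] concerns a fixed number of independent matrices, whereas here one matrix acts a diverging number of times. We are not aware of an earlier derivation, rigorous or not, of the threshold or the delay for this model.

Our proofs use finitely many replicas and no analytic continuation. They borrow the annealed large deviations of [15, 16], the pinning argument of [17], and the idea from [10, 18] of deducing impossibility from recovery through an area theorem.

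## 2. The model and the delayed observer

The spins $x(t)\in\{\pm1\}^N$, $t=0,\dots,T$, start from a uniform configuration and evolve according to

$$P[x(t+1)\mid x(t)]=\prod_i\frac{e^{x_i(t+1)g_i(t)}}{2\cosh g_i(t)},\qquad g(t)=Jx(t).\tag{1}$$

The $J_{ij}$ are independent Gaussians with mean zero and variance $k^2/N$. The data are $J$ and the trajectories $s$ of the first $n$ sites, where $n/N\to\lambda$. Sites are exchangeable, so it suffices to study the hidden spin $\sigma(t)=x_N(t)$. Its local magnetization and Bayes error are

$$m(t)=E[\sigma(t)\mid s,J],\qquad \varepsilon(t)=\tfrac12\big(1-E|m(t)|\big).$$

Entropies $H$ and mutual informations $I$ are always conditioned on $J$, and $H_b$ is the binary entropy. We write $q(x,y)=x\cdot y/N$ for the overlap and $d=(1-q)/2$ for the distance.

The terms "with high probability" (w.h.p.) and $o_N(1)$ refer to $N\to\infty$ at fixed $k,\lambda,T$. The symbols $o$, $O$ and $\asymp$ refer to the subsequent limit $k\to\infty$, and apply to both the upper and the lower limit in $N$. The length $T$ may depend on $k$ arbitrarily, and constants never depend on it. We set

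$$\ell=\log_2\log k,\qquad \delta=\frac1{k\log^2k},$$

so that $H_b(\delta)=o(1/k)$.

Let $f_k(q)=E[\tanh(kZ)\tanh(kZ')]$ for standard Gaussians with correlation $q$. Put $q_0=1$ and $q_{j+1}=f_k(q_j)$. The magnetization forecast $j$ steps ahead of a known state will turn out to be distributed as

$$M_j=E_W\tanh\!\big(k\sqrt{q_{j-1}}\,Z+k\sqrt{1-q_{j-1}}\,W\big),$$

with $Z,W$ independent standard Gaussians (compare [19]). We have $EM_j^2=q_j$, and we define

$$d_j=\frac{1-q_j}2,\qquad e_j=\frac{1-E|M_j|}2,\qquad h_j=E\,H_b\Big(\frac{1+M_j}2\Big).$$

The *transition points* and the *delay* are

$$\lambda_j=h_1/h_j,\qquad D=\max\{j:\lambda\le\lambda_j\}.$$

The observer who sees all spins with delay $D$ has magnetization

$$\bar m(t)=E[\sigma(t)\mid x(0),\dots,x(T-D),J].$$

In terms of distances, $f_k$ becomes $\varphi_k(d)=\frac12(1-f_k(1-2d))$. The limits of these two maps as $k\to\infty$ are

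$$f(q)=\tfrac2\pi\arcsin q,\qquad \varphi(d)=\tfrac2\pi\arcsin\sqrt d\asymp\sqrt d .$$

The following estimates are proved in Appendix A.

**Lemma 1.** *We have $|f_k-f|=O(1/k)$ and $kh_1\to a_c\log2$. The entropy $h_j$ increases with $j$ to $\log 2$. Uniformly in $j\ge1$,*

$$d_j\asymp e_j\asymp h_j\asymp k^{-2^{1-j}}=\exp(-2^{\ell+1-j}).$$

*If $k\to\infty$ and then $L\to\infty$, then $\sum_{j\le\ell-L}h_j\to0$, while $q_j\to0$ and $h_j\to\log2$ for $j\ge\ell+L$.*

## 3. Analysis with finitely many replicas

A *family* is a finite collection of configurations $x^v$. Each member is produced in one of three ways:

- uniformly at random;
- from an earlier member $x^{v^-}$ by one step of (1), with the common $J$ and fresh noise;
- from an earlier member by flipping each spin independently with probability $\rho\in(0,1/2)$.

Let $\mathbb Q$ be the joint law of $J$ and the family. The *type* $\mu$ is the empirical law of $(x_i^v)_v$ over all sites $i$. The types of the observed and hidden sites are $\mu^o$ and $\mu^h$.

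The type determines the overlap matrix $\Sigma_{vw}=q(x^v,x^w)$. Let $\Gamma=\Gamma[\mu]$ be the law of a single site generated by the same rules, with the fields $((Jx^v)_i)_v$ replaced by $kg$ for an independent $g\sim\mathcal N(0,\Sigma)$.

**Lemma 2.** *Let $\mathbb P$ be another law, and let $G$ be an event with $\limsup_N\mathbb P(G)>0$. Suppose that $\mathbb P(E\cap G)\le e^{N(K+o_N(1))}\mathbb Q(E)$ for all events $E$. Then there is a subsequence of outcomes in $G$ whose types converge to limits satisfying*

$$\lambda\,\mathrm{KL}(\mu^o\|\Gamma)+(1-\lambda)\,\mathrm{KL}(\mu^h\|\Gamma)\le K.\tag{2}$$

*Proof.* Fix all the configurations. The rows of $J$ are independent, and each produces Gaussian fields with covariance $k^2\Sigma$. Hence the $\mathbb Q$-probability of these configurations is exactly $\prod_i\Gamma((x_i^v)_v)$.

By the method of types, a given pair $(\mu^o,\mu^h)$ has probability at most $\exp[-n\,\mathrm{KL}(\mu^o\|\Gamma)-(N-n)\mathrm{KL}(\mu^h\|\Gamma)]$. There are polynomially many pairs. So, for every $\zeta>0$, the part of $G$ on which the left side of (2) exceeds $K+\zeta$ has vanishing probability. Compactness and the continuity of $\Gamma[\mu]$ finish the proof. ∎

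We call such limits *limit types on $G$*. Since $G$ can first be intersected with any event of high probability, they inherit all closed properties that hold w.h.p.

By convexity, $\mathrm{KL}(\mu\|\Gamma)\le K$. Consider two distinct members $v,w$ produced by (1). The Hellinger and Pinsker inequalities for the event that their spins differ give

$$\Big|\sqrt{d(v,w)}-\sqrt{\varphi_k(d(v^-,w^-))}\Big|\le\sqrt K,\qquad |q(v,w)-f_k(q(v^-,w^-))|\le\sqrt{2K}.\tag{3}$$

Replacing $\varphi_k,f_k$ by $\varphi,f$ adds $O(k^{-1/2})$ to these bounds.

The case $K=0$ describes free replicas and is treated in Appendix B.

**Lemma 3.** *Let $y^0=x$, and let $y^1,\dots,y^R$ be independent continuations of the dynamics from $x(r)$ for $u$ steps.*

*(a) The types $\mu^o$ and $\mu^h$ converge in probability to a law $\gamma$. Under $\gamma$, different times are independent and every spin is unbiased. The $R+1$ spins at time $r+j$ are conditionally independent given a common mean distributed as $M_j$.*

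*(b) The law of $\sigma(r+1..r+u)$ given $(x(r),J)$ converges in distribution to the product law with independent means $M_1,\dots,M_u$. In particular, its expected entropy tends to $\sum_{j\le u}h_j$, and $H(x(r+1)\mid x(r))/N\to h_1$.*

*(c) W.h.p., and also in the case $n=N$,*

$$P(s(r+1..r+u)\mid x(r),J)\ge\exp\Big[-N\Big(\lambda\sum_{j\le u}h_j+o_N(1)\Big)\Big].$$

A *twin* is a trajectory $x'$ that agrees with $x$ on the observed sites and for which $(J,x')$ has the same law as $(J,x)$. A sample from the posterior is an example. We write $\Delta(t)=d(x(t),x'(t))$.

Fix a twin, a window $[r,r+u]\subset[0,T]$ and $i\in\{0,1\}$. Put $z(t)=x'(t)$ for $r\le t\le r+i$. Draw the rest of $z$ in the window from the dynamics, conditioned to agree with $s$ there. Add the free continuations $y^\beta$ of Lemma 3, and call the resulting law $\mathbb P$. Under $\mathbb P$, the pair $(J,z)$ has the law of $(J,x(r..r+u))$, and $z=x$ on the observed sites.

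For the reference law $\mathbb Q$, keep $x$ and the $y^\beta$, let $z(r)$ be a copy of $x(r)$ flipped with probability $\rho$, and let $z$ evolve freely.

**Lemma 4.** *Outside an event of vanishing probability, the domination in Lemma 2 holds on $\{\Delta(r)\le\rho\}$ with $K=K_i$, where*

$$K_0=H_b(\rho)+\lambda\sum_{j\le u}h_j,\qquad K_1=H_b(\rho)+h_1+\lambda\sum_{j<u}h_j .$$

*Proof.* Condition on $J$, $x$ and the $y^\beta$. Under $\mathbb P$, the probability of $z(r..r+i)$ is at most one. Under $\mathbb Q$, the probability of $z(r)$ is at least $e^{-NH_b(\rho)}$. If $i=1$, the next step contributes the factor $P(x'(r+1)\mid x'(r),J)$ to $\mathbb Q$. The remaining steps have likelihood ratio at most $1/P(s(r+i+1..r+u)\mid x'(r+i),J)$. Both probabilities are bounded by Lemma 3(c), applied to $x'$. ∎

We next show that a twin which is close to the truth cannot leave it, provided $u$ further steps are recorded. There are two regimes, with $\eta>0$, $\alpha$ and, in (B), $D$ fixed:

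- **(A)** $\lambda=O(1/k)$, $u=\ell+O(1)$ and $\lambda h_u\ge(1+\eta)h_1$.
- **(B)** $\lambda\asymp k^{-\alpha}$, $2^{-D}<1-\alpha<2^{1-D}$ and $u=D+1$.

**Proposition 1.** *Assume (A) or (B), and let $k$ be large. For every twin and every $r\le T-u$,*

$$P\big(\Delta(r)\le\delta<\Delta(r+1)\big)=o_N(1).$$

*In case (B), with $\delta_*=k^{-(3+\alpha)/2}$, we also have $P(\delta_*<\Delta(T-D)\le\delta)=o_N(1)$.*

*Proof in case (A).* Suppose the claim fails along a sequence $k\to\infty$. Fix large integers $L$ and $R$, and take limit types on the exceptional event, using Lemma 4 with $i=1$ and $\rho=\delta$. By Lemma 1, $K_1=O(1/k)$.

*Step 1: $z$ becomes equidistant from all the $y^\beta$.* Put $b_j^\beta=d(z(r+j),y^\beta(r+j))$. We have $b_1^0\ge\delta$. The configurations $y^\beta(r+1)$ are at mutual distance $d_1$, so at most one is closer than $d_1/2$ to $z(r+1)$. By running one extra continuation and discarding one, we may assume that $b_1^\beta\ge\delta$ for all $\beta$.

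By (3), $b_1^\beta=O(\sqrt\delta)$. The triangle inequality gives $|b_1^\beta-b_1^0|\le d_1$, and hence

$$|\log b_1^\beta-\log b_1^0|=O(\log\log k).$$

Whenever $b_j^\beta\ge\delta$, (3) gives

$$\log b_{j+1}^\beta=\log\varphi(b_j^\beta)+O(k^{-1/5}).$$

This recursion preserves $[\delta,0.6]$, since $\varphi(0.6)<0.57$. The derivative of $\log\varphi(d)$ with respect to $\log d$ is $\tan\theta/(2\theta)$, with $\theta=\arcsin\sqrt d$. It is at most $0.7$ on this interval. Therefore

$$|\log b_j^\beta-\log b_j^0|=O(0.7^{\,j}\log\log k+k^{-1/5}),$$

which is $o(1)$ for $j\ge u-L$.

*Step 2: overlaps at unequal times vanish.* Consider $q(z(t),y^\beta(t'))$ with $t\ne t'$. If $\min(t,t')=r$, its modulus is at most $2\delta$, by Lemma 3(a) and $\Delta(r)\le\delta$. We have $|f(q)|\le\frac23|q|$ for $|q|\le\frac12$. Induction with (3) now shows that all these overlaps are $O(k^{-1/2})$.

*Step 3: the cost of matching the data.* Regard the spins of $z$ and of each $y^\beta$ at the last $L$ times of the window as words in $\{\pm1\}^L$. Along a subsequence, their joint law under $\Gamma$ converges to the law of the signs of a Gaussian vector. By Steps 1 and 2, this limit is invariant under permutations of $y^0,\dots,y^R$.

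Let $\hat p$ be the empirical law of these $R+1$ words, and put

$$\Phi_\beta=\frac{\mathbf 1[z=y^\beta]}{\hat p(y^\beta)} .$$

The average of $\Phi_\beta$ over $\beta$ is at most one. Permutation invariance thus gives $E_\Gamma\Phi_0\le1+o(1)$.

Under $\mu^o$, we have $z=y^0$, and the $y^\beta$ have law $\gamma$. The variational formula for relative entropy yields

$$\mathrm{KL}(\mu^o\|\Gamma)\ge E_{\mu^o}\log\Phi_0-\log E_\Gamma\Phi_0\ge E_\gamma H(\hat p)-o(1)\ge\sum_{u-L<j\le u}h_j-\zeta_R-o(1).$$

Here $\zeta_R\to0$ as $R\to\infty$ at fixed $L$, uniformly in $k$, because the words are conditionally i.i.d. on a fixed alphabet. Inserting this bound into (2) gives

$$\lambda h_u\le h_1+H_b(\delta)+\lambda\Big(\sum_{j\le u-L}h_j+\zeta_R+o(1)\Big).$$

For $L$ and then $R$ large, this contradicts (A).

*Proof in case (B).* Lemma 1 gives $\lambda\sum_{j\le D}h_j\asymp\lambda k^{-2^{1-D}}=o(1/k)$.

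Suppose that $K=O(1/k)$, and that $d(z,x)\ge b\gg k^{-2}$ at the time $D$ steps before the end of the window. Iterating (3) shows that, under $\Gamma$, the final spins of $z$ and $x$ differ with probability at least $cb^{2^{-D}}$. Under $\mu^o$ they never differ. Since $-\log(1-p)\ge p$, inequality (2) forces

$$c\lambda b^{2^{-D}}\le K.\tag{4}$$

For the first claim, use Lemma 4 with $i=1$ and $b=\rho=\delta$. Then (4) fails, because $\alpha+2^{-D}<1$.

For the second claim, cover $[\delta_*,\delta]$ by finitely many intervals $[\rho/2,\rho]$ with $\delta_*\le\rho\le\delta$. Use Lemma 4 with $i=0$, the window $[T-D,T]$ and $b=\rho/2$. We have $\rho^{2^{-D}}\gg k^{-2^{1-D}}$ and

$$\lambda\rho^{2^{-D}}/H_b(\rho)\ge c\lambda k^{1-2^{-D}}/\log k\to\infty .$$

So (4) fails again. ∎

The initial state is unknown, so the posterior must also find the true trajectory in the first place. This is proved in Appendix C.

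**Proposition 2.** *Fix $a>a_c$ and $A>1/(a-a_c)$. Let $\lambda\ge a/k$ and $T\ge T_0=\lceil Ak\rceil$. For large $k$ there is a choice of $n$, with $n/N\to\lambda$, for which a posterior sample satisfies $\min_{t\le T_0}\Delta(t)\le\delta$ w.h.p.*

When both propositions apply, this sample satisfies, w.h.p.,

$$\Delta(t)\le\delta\qquad\text{for } T_0\le t\le T-u+1.\tag{5}$$

## 4. Local magnetizations near the end of the record

We now compare three observers at times $t>T-D$. Besides $m$ and $\bar m$, we use

$$\tilde m(t)=E[\sigma(t)\mid s,x(T-D),J].$$

Both $m$ and $\bar m$ are conditional expectations of $\tilde m$.

First we show that $m$ is at least as accurate as $\bar m$. Suppose that, with only $n_0<n$ observed sites, a posterior sample satisfies $\Delta(T-D)\le\rho<1/2$ w.h.p. Counting the points of a Hamming ball gives

$$H(x(T-D)\mid s^{(n_0)})\le N(H_b(\rho)+o_N(1)).$$

Reveal the other $n-n_0$ sites one at a time. By the chain rule and exchangeability, there is an $n'\in[n_0,n)$ such that

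$$I\big(\sigma;x(T-D)\mid s^{(n')}\big)\le\frac{H(x(T-D)\mid s^{(n_0)})}{n-n_0}.$$

By Pinsker's inequality, revealing $x(T-D)$ in addition to $s^{(n')}$ raises the mean squared magnetization by at most twice this amount. Mean squared magnetizations increase with the data, so

$$Em(t)^2\ge E\bar m(t)^2-\frac{2N}{n-n_0}H_b(\rho)-o_N(1).\tag{6}$$

For the converse we use the functions

$$F_j(n)=H\big(s^{(n)}(T-j+1..T)\mid x(T-j)\big).$$

By exchangeability and the Markov property,

$$F_j(n+1)-F_j(n)=H\big(\sigma(T-j+1..T)\mid s^{(n)},x(T-j)\big).\tag{7}$$

Hence $F_j$ is concave, and $F_j(n)/n$ is nonincreasing. With $r=T-j$, the chain rule gives

$$F_j=F_{j-1}+H(x(r+1)\mid x(r))-H(x(r+1)\mid x(r),s).$$

Consider the twin that equals $x$ up to time $r$ and is then drawn from the posterior given $x(r)$ and $s$. If (A) holds for some $u\le j$, Proposition 1 shows that $\Delta(r+1)\le\delta$ w.h.p. In that case

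$$F_j\ge F_{j-1}+N\big(h_1-H_b(\delta)-o_N(1)\big).\tag{8}$$

**Proposition 3.** *Let $j=\ell+O(1)$, $j\le T$, and $\lambda\le(1-\eta)\lambda_j$ for a fixed $\eta>0$. Then*

$$I\big(\sigma(T-j+1..T);s\mid x(T-j)\big)=o(1).$$

*Proof.* Fix a small $\kappa>0$ and a large $L$. Put $\lambda_i'=(1+\kappa)\lambda_i$, and let $G_i(\lambda)=\liminf_NF_i(n)/n$ with $n=\lfloor\lambda N\rfloor$.

For $j-L<i\le j$, condition (A) holds at $\lambda_i'$ with $u=i$. Using (8), the monotonicity of $G_{i-1}$ and $\lambda_i'\le\lambda'_{i-1}$, we obtain

$$G_i(\lambda_i')\ge\frac{h_i}{1+\kappa}-o(1)+G_{i-1}(\lambda'_{i-1}).$$

Let $S=\sum_{i\le j}h_i$, which is $O(1)$. Summing over $i$ gives $G_j(\lambda_j')\ge S-\zeta$ for large $k$, where $\zeta$ can be made arbitrarily small by the choice of $\kappa$ and $L$.

Lemma 3(b) gives $F_j(n)\le n(S+o_N(1))$. Let $n'=\lfloor\lambda_j'N\rfloor$. By concavity, the increment (7) is at least

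$$\frac{F_j(n')-F_j(n)}{n'-n}\ge S-\frac\zeta\eta-o_N(1).$$

Without the conditioning on $s$, the entropy in (7) is $S+o_N(1)$. The difference between the two is the required mutual information. ∎

## 5. Results

**Theorem 1.** *Let $\lambda=a/k$ with $a>0$ fixed, and let $a_c=\pi^2/(6\sqrt{2\pi}\log2)$.*

*(i) If $a<a_c$ and $T\ge k$, then*

$$\frac1T\sum_{t=1}^T\varepsilon(t)=\tfrac12-o(1),\qquad \varepsilon(T)=\tfrac12-o(1).$$

*(ii) Let $a>a_c$, $A>1/(a-a_c)$, $T_0=\lceil Ak\rceil$ and $T\ge2T_0$. Then $D=\log_2\log k+O(1)$. There is a constant $C$ such that $\varepsilon(t)=o(1/k)$ uniformly for $T_0\le t\le T-D-C$.*

*(iii) In the setting of (ii), let $k\to\infty$ through values for which $(1+\eta)\lambda_{D+1}\le\lambda\le(1-\eta)\lambda_D$, with $\eta>0$ fixed. Then*

$$\max_{T_0\le t\le T}E\big(m(t)-\bar m(t)\big)^2=o(1).$$

*In particular, $\varepsilon(T-D+j)=e_j+o(1)$ uniformly for $1\le j\le D$.*

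*Proof.* (i) Fix $a'>a_c$ and put $n'=\lfloor a'N/k\rfloor$. By Lemma 1, condition (A) holds at $a'/k$ for some $u=\ell+O(1)$. Summing (8) over $u\le j\le T$ gives

$$F_T(n')\ge(1-o(1))\,NT\,\frac{a_c\log2}k .$$

Also $F_T(n)\le nT\log2$. Concavity and (7) now imply

$$\frac1T\sum_{t=1}^TH(\sigma(t)\mid s)\ge\Big(\frac{a_c-a}{a'-a}-o(1)\Big)\log2 .$$

Let $a'\downarrow a_c$. Since $H(\sigma(t)\mid s)\le\log2-Em(t)^2/2$, the first claim follows.

Proposition 3 applies with $j=\lceil\ell\rceil+L$ for every fixed $L$. With Pinsker's inequality and Lemma 3(b), it gives $Em(T)^2\le q_j+o(1)$. Letting $L\to\infty$ proves the second claim.

(ii) The estimate of $D$ follows from Lemma 1. Choose $a_0<a$ with $A(a_0-a_c)>1$, and choose $u=\ell+O(1)$ satisfying (A) at $a_0/k$. Then (5) holds for some $n_0$ with $n_0/N\to a_0/k$.

For a posterior sample, the probability of disagreement at a hidden site is $(1-Em^2)/2$, which is at least $\varepsilon$. Observing more sites can only lower this quantity. Hence

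$$\varepsilon(t)\le\tfrac12\big(1-Em(t)^2\big)=O(\delta),\qquad T_0\le t\le T-u+1 .$$

(iii) If $a_0$ is close enough to $a$, we can take $u=D+1$ in the last argument. This covers $t\le T-D$.

For $t>T-D$, Proposition 3 and Pinsker's inequality give

$$E(\tilde m-\bar m)^2=E\tilde m^2-E\bar m^2=o(1).$$

Inequality (6) with $\rho=\delta$ gives $Em^2\ge E\bar m^2-o(1)$. Therefore $E(\tilde m-m)^2=E\tilde m^2-Em^2=o(1)$ as well. Lemma 3(b) identifies the error of $\bar m(T-D+j)$ as $e_j$. ∎

At a given large $k$, the error for the current state is thus a staircase in $a$, with heights $e_j$ and edges $k\lambda_j$. The staircase keeps moving as $k$ grows. To describe this, let $\mathcal N$ be the standard normal distribution function and put

$$\mathfrak h(p)=E\,H_b\Big(\mathcal N\big(Z\sqrt{p/(1-p)}\big)\Big).$$

This function decreases continuously and strictly from $\log2$ to $0$ on $[0,1]$.

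**Corollary.** *In the setting of Theorem 1(ii), define $p_a$ by $a\,\mathfrak h(p_a)=a_c\log2$. For every $p\in(p_a,\sin(\pi p_a/2))$ there is a sequence $k\to\infty$ along which $\varepsilon(T)\to\pi^{-1}\arccos\sqrt p$. In particular, $\varepsilon(T)$ has no limit.*

*Proof.* The overlap $q_{j-1}$ is continuous in $k$. It tends to $1$ as $k\to\infty$, and it tends to $0$ as $j\to\infty$, uniformly for bounded $k$. So for large $j$ we can solve $q_{j-1}=p$, and the solutions $k$ diverge with $j$.

Along this sequence, $h_j\to\mathfrak h(p)$, $h_{j+1}\to\mathfrak h(f(p))$ and $e_j\to\pi^{-1}\arccos\sqrt p$. Since $f(p)<p_a<p$, we have $D=j$, and Theorem 1(iii) applies. ∎

For example, $\mathfrak h(1/2)=1/2$. At $a=\pi^2/(3\sqrt{2\pi})\approx1.31$, every value between $0.183$ and $0.25$ is therefore a limit point of the optimal error for the current state.

When more spins are observed, the delay stays bounded and the staircase appears in the exponent.

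**Theorem 2.** *Let $\lambda=k^{-\alpha}$, where $2^{-D}<1-\alpha<2^{1-D}$ for a fixed integer $D\ge1$, and let $T\ge2k$. Then $D$ is the delay for large $k$, and*

$$\varepsilon(T-D+j)=(1+o(1))\,e_j,\qquad 1\le j\le D.$$

*In particular, $\varepsilon(T)\asymp k^{-2^{1-D}}$.*

*Proof.* Lemma 1 identifies the delay. Put $t=T-D+j$.

Apply Propositions 1 and 2 at the fraction $\lambda/2$, with $A=1$ and $a=2$. They give $\Delta(T-D)\le\delta_*$ w.h.p. Since $H_b(\delta_*)/\lambda=o(1/k)$, inequality (6) yields

$$Em(t)^2\ge E\bar m(t)^2-o(d_j).$$

Next use Lemma 4 on the window $[T-D,T]$, with the twin $x'=x$, $i=0$ and $\rho=k^{-2}$. Then $z$ is a posterior sample given $s$ and $x(T-D)$, and $K_0=o(1/k)$. Starting from distance zero, (3) gives $d(z(t),x(t))=(1+o(1))d_j$ for $j=1$. The same follows inductively for all $j\le D$, because $\varphi_k(d)=(1+o(1))\frac2\pi\sqrt d$ when $c/k\le d=o(1)$.

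The expectation of this distance is $(1-n/N)(1-E\tilde m^2)/2$. Hence $E\tilde m^2=E\bar m^2+o(d_j)$. It follows that $E(\tilde m-m^\circ)^2=o(d_j)$ for both $m^\circ=m$ and $m^\circ=\bar m$.

The corresponding errors $\varepsilon^\circ$ and $\tilde\varepsilon$ are $O(d_j)$. By Cauchy–Schwarz,

$$0\le\varepsilon^\circ-\tilde\varepsilon=E\big[|\tilde m|;\ \operatorname{sign}\tilde m\ne\operatorname{sign}m^\circ\big]\le\|\tilde m-m^\circ\|_2\,(\varepsilon^\circ+\tilde\varepsilon)^{1/2}=o(d_j).$$

Since $e_j\asymp d_j$, the theorem follows. ∎

The error for the current state is thus of order $k^{-1}$ for $0<\alpha<\frac12$, of order $k^{-1/2}$ for $\frac12<\alpha<\frac34$, of order $k^{-1/4}$ for $\frac34<\alpha<\frac78$, and so on.

Revealing $x(T-1)$ shows that $\varepsilon(T)\ge e_1-o_N(1)$ for every $\lambda<1$. Monotonicity in $\lambda$ and Theorem 2 then give, for every fixed $\lambda\in(0,1)$ and $T\ge2k$,

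$$\varepsilon(T)=(1+o(1))\,e_1=(1+o(1))\frac{\log2}{\sqrt{2\pi}\,k}.$$

This proves, for the current state, the vanishing of the error reported in [1]. It also shows that the leading term does not depend on $\lambda$.

## 6. A comment on the order of limits

The steps are proved to be sharp only as $k\to\infty$. We do not prove that the error is discontinuous at any finite $k$, and we do not describe the windows around the transition points. Below $a_c$, the result covers the time average and the final time, but not each individual time.

The record may be arbitrarily long compared with $k$, but it is held fixed while $N\to\infty$. Taking $T\to\infty$ at fixed $N$ is a different problem, because the number of types in Lemma 2 is then no longer negligible.

## 7. Outlook

We have found that, at strong coupling and away from the transition points, sparse observation of a random kinetic Ising model is equivalent to delayed observation. The delay is fixed by comparing the entropy produced in one update with the forecast entropy of the recorded spins.

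The optimal observer has been given unlimited computing power. It would be interesting to know whether an efficient algorithm can find the trajectory at $\lambda\asymp1/k$, and what delay it would need. Asynchronous dynamics is another natural case, since there the delay is no longer forced to be an integer.

## Appendix A. Scales of the forecast

This appendix proves Lemma 1. The bound on $f_k-f$ follows from $E|\tanh kZ-\operatorname{sign}Z|=O(1/k)$. Dominated convergence gives

$$kh_1\to\frac1{\sqrt{2\pi}}\int(\log2\cosh v-v\tanh v)\,dv=\frac{\pi^2}{6\sqrt{2\pi}},$$

and similarly $d_1\asymp1/k$.

By its Hermite expansion, $f_k$ is increasing and convex on $[0,1]$, with $f_k(0)=0$ and $f_k(1)<1$. So $q_j$ decreases to zero. The variable $M_j$ has the law of $E[\tanh(kB_1)\mid B_{q_{j-1}}]$ for a Brownian motion $B$. Jensen's inequality therefore shows that $h_j$ increases. The same representation gives the strict monotonicity of $\mathfrak h$.

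From $d_{j+1}=\varphi(d_j)+O(1/k)$ and $d_j\ge d_1$ we get $d_{j+1}\asymp\sqrt{d_j}$. Taking logarithms and iterating gives $d_j\asymp k^{-2^{1-j}}$, uniformly in $j$. Clearly $d_j/2\le e_j\le d_j$.

For $h_j$ we use the standard bounds

$$(1-M^2)\log2\le H_b\Big(\frac{1+M}2\Big)\le\sqrt{1-M^2}.$$

The lower one gives $h_j\ge(1-q_j)\log2$. The estimate $h_j=O(d_j)$ is trivial if $q_{j-1}<1/2$. Otherwise put $\tau=\sqrt{1-q_{j-1}}+1/k$, which is $O(d_j)$. Since $1-\tanh kv\le2e^{-v/\tau}$ for all real $v$, we have $1-|M_j|\le Ce^{-c|Z|/\tau}$. Hence $h_j=O(\tau)$.

The statement about $\sum_{j\le\ell-L}h_j$ is now immediate. Finally, $q_{\lceil\ell\rceil}\le1-c$, and $f(q)\le(1-c')q$ on $[0,1-c]$. From then on $q_j$ decays geometrically, up to an error $O(1/k)$. ∎

## Appendix B. Self-consistent solution for free replicas

This appendix proves Lemma 3.

(a) Lemma 2 with $K=0$ shows that every limit type satisfies $\mu^o=\mu^h=\Gamma[\mu]$. Under $\Gamma$, the initial spin is unbiased and independent of all later spins. The overlap of two distinct later members is $f_k$ of the overlap of their parents.

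Since $f_k(0)=0$, induction shows that all overlaps at unequal times vanish. Distinct replicas at time $r+j$ have overlap $q_j$. This determines $\Sigma$ uniquely, and the corresponding law is $\gamma$.

(b) The mixed moments of the conditional law are the probabilities of joint patterns of $y^0_N,\dots,y^R_N$. By exchangeability of the sites, these are expectations of the type, so they converge by (a). The random laws lie in a compact simplex, so the moments determine the limit. The last assertion follows because the sites are conditionally independent after one step.

(c) For each observed site $i$, let $\hat p_i$ be the empirical law of the words $y^1_i,\dots,y^R_i$ on the window $r+1..r+u$. Put $\pi_i=(1-\kappa)\hat p_i+\kappa2^{-u}$. Given $(x(r),J)$, the observed words $s_i$ are independent of these laws. Therefore

$$E\Big[\prod_{i\le n}\pi_i(s_i)\Big/P(s(r+1..r+u)\mid x(r),J)\Big]\le1 .$$

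By Markov's inequality, the denominator is at least $N^{-1}\prod_i\pi_i(s_i)$ w.h.p.

By (a), $-n^{-1}\sum_i\log\pi_i(s_i)$ converges in probability. As $R\to\infty$, its limit tends to a value at most $\sum_{j\le u}h_j-\log(1-\kappa)$. Let $\kappa\to0$. The argument is unchanged for $n=N$. ∎

## Appendix C. The initial transient

This appendix proves Proposition 2.

*Choice of $n$.* The increments of $H(s^{(n)})$ lie in $[0,(T+1)\log2]$. Consecutive increments differ by $I(x_{N-1};x_N\mid s^{(n)})$, where $x_i$ denotes the whole trajectory of site $i$. So this information is $o_N(1)$ for some $n=\lambda N+O(\sqrt N)$.

For this $n$, distinct sites are asymptotically uncorrelated under the posterior. Expanding the square shows that, for a posterior sample $x'$, the overlap $Q_{tt'}=q(x(t),x'(t'))$ is within $o_N(1)$ in $L^2$ of $N^{-1}\sum_im_i(t)m_i(t')$. Here $m_i$ is the posterior magnetization of site $i$. In the limit, $Q$ is therefore symmetric and positive semidefinite.

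*Limit types.* Compare $(x,x')$ on $[0,T_0]$ with two independent trajectories. The likelihood ratio is at most $1/P(x'(0..T_0)\mid J)$. By Lemma 3(c), Lemma 2 applies with

$$K=\log2+T_0h_1=O(1).$$

Suppose that, along a sequence $k\to\infty$, the event $\min_{t\le T_0}\Delta(t)>\delta$ has nonvanishing probability. Take limit types on it. The fields $(g_t,g_t')_{t<T_0}$ of $\Gamma$ have covariance $\begin{pmatrix}I&Q\\Q&I\end{pmatrix}$, where now $Q$ is restricted to $t,t'<T_0$. In particular $0\le Q\le I$, and the covariance is at most $2I$.

*Step 1: the overlap follows $f$ on average.* Let $\Phi=\sum_{t=1}^{T_0}x_tx_t'$, a function of the spins of one site, and let $b=k^{1/4}$. We have

$$\tanh kg\,\tanh kg'\le\psi(g,g'):=\tanh bg\,\tanh bg'+2e^{-2b|g|}+2e^{-2b|g'|}.$$

The function $\psi$ is $Cb$-Lipschitz, and $E\psi(g_t,g_t')\le f(Q_{tt})+C/b$.

Apply Hoeffding's lemma given the fields, and then Gaussian concentration for Lipschitz functions. For $\theta>0$ this gives

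$$\log E_\Gamma e^{\theta\Phi}\le\theta\sum_{t<T_0}f(Q_{tt})+C\theta T_0/b+C\theta^2b^2T_0 .$$

We also have $\theta E_\mu\Phi\le K+\log E_\Gamma e^{\theta\Phi}$. The choice $\theta=k^{-3/4}$ yields

$$\sum_{t<T_0}\big(Q_{tt}-f(Q_{tt})\big)=O(k^{3/4}).$$

Call $t$ *far* if $\Delta(t)\ge k^{-1/3}$, and *near* otherwise. Since $q-f(q)\ge cq\sqrt{1-q}$ on $[0,1]$, we obtain

$$\sum_{t\text{ far}}Q_{tt}=O(k^{11/12}).$$

*Step 2: few times are near.* Apply Lemma 4 with $i=u=1$ to the events $\Delta(t)\in[\rho/2,\rho]$, for finitely many $\rho\in[\delta,k^{-1/3}]$ covering this range. Here $K_1=H_b(\rho)+h_1=o(\sqrt\rho)$. So (3) shows that, w.h.p., $\Delta(t+1)\asymp\sqrt{\Delta(t)}$ whenever $\delta\le\Delta(t)\le k^{-1/3}$.

We have $\delta^{1/4}\gg k^{-1/3}$. Each near time, except possibly the last two, is therefore followed within two steps by a far time with overlap at least $1/2$. By Step 1 there are $O(k^{11/12})$ near times. Hence

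$$\operatorname{tr}Q=o(T_0).$$

*Step 3: matching the data is then too costly.* By Lemma 3(a), $\mu^o$ is uniform on the pairs $(\xi,\xi)$ with $\xi\in\{\pm1\}^{T_0+1}$.

Let $p(v)=(1+\tanh v)/2$. For a fixed large $B$, put

$$\chi(v)=(1+e^{-2\sqrt B})\,p(Bv+\sqrt B).$$

For $k\ge B$ we have $p(kv)\le\chi(v)$. Moreover $-B^2\le(\log\chi)''\le0$ and $0\le(\log\chi)'\le2B$. Thus

$$\Gamma(\xi,\xi)\le E\prod_{t<T_0}\chi(\xi_{t+1}g_t)\,\chi(\xi_{t+1}g_t').$$

Add $(V,-V)$ to $(g,g')$, with an independent $V\sim\mathcal N(0,Q/2)$. By Jensen's inequality and the bound on $(\log\chi)''$, this lowers the expectation by at most a factor $e^{B^2\operatorname{tr}Q/2}$. The new fields have the law of $(W+V,W'+V)$, with $W,W'$ independent standard Gaussian vectors.

The function $\Psi(v)=E\chi(v+Z)$ is log-concave, being a convolution of log-concave functions. So $\Psi(v)\le\Psi(0)e^{\omega v}$ for some $\omega\in[0,2B]$. Averaging over $W$, $W'$ and then $V$ gives

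$$\log\Gamma(\xi,\xi)\le\tfrac12B^2\operatorname{tr}Q+2T_0\log\Psi(0)+\omega^2\sum_{t,t'<T_0}Q_{tt'}\xi_{t+1}\xi_{t'+1}.$$

The last sum has mean $\operatorname{tr}Q$ over uniform $\xi$, and $\Psi(0)\to1/2$ as $B\to\infty$. Consequently

$$\mathrm{KL}(\mu^o\|\Gamma)=-(T_0+1)\log2-E_\xi\log\Gamma(\xi,\xi)\ge T_0(\log2-o(1)).$$

Inequality (2) now reads $\lambda T_0(\log2-o(1))\le\log2+T_0h_1$. This implies $A(a-a_c)\le1$, a contradiction. ∎
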